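\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Lower bounds independent of the number of states for reliability estimation in discrete-time semi-Markov chains}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A finite, irreducible, aperiodic and positive recurrent semi-Markov system is considered in which every repair leads to the same state. The asymptotic variances of the nonparametric estimator of the reliability from that state, summed over time, are proved to be at least one ninth of those of the empirical survival function of the lifetimes, whatever the number of states. The bound extends to all estimators in the local asymptotic minimax sense and, with another absolute constant, to all $\ell^p$ norms of the standard deviations. Examples show that no such bound holds at a single time or for general repairs. For general repairs a weaker bound with the best possible exponent is obtained.
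\end{abstract}

\section{Introduction}

For discrete-time semi-Markov systems, the nonparametric estimator of the reliability was studied by Barbu--Limnios \cite{BL}. Its joint asymptotic normality at all times was proved by Ogata--Hern\'andez Ru\'{\i}z--Yano \cite{OHY}. Joint limit theorems have since been given by Gavrilopoulos--Trevezas--Votsi \cite{GTV} for Markov chains, and by Trevezas--Hamdaoui--Votsi \cite{THV} for samples of many trajectories. These estimators use every internal transition of the system. One could instead record the lifetimes and nothing else. We ask how much accuracy the internal transitions can add, for the estimator of \cite{OHY} or for any improvement of it.

In survival analysis, the variance of an estimator using one intermediate stage was computed by Malani--Nielsen--Redfearn \cite{MNR}. For expected rewards of Markov chains, the analogous comparison was made by Gr\"unew\"alder--Obermayer \cite{GO} and Cheikhi--Russo \cite{CR}. The latter authors found an exact formula for the gain, which can be arbitrarily large. Cheng--Weare \cite{CW} exhibited rare-event problems with a gain exponential in the number of states. We shall show that, for the whole reliability curve of a system which is repaired as good as new, the gain is bounded by an absolute constant. We know of no earlier bound of this kind for general Markov or semi-Markov chains.

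We work in the setting of \cite{OHY}. Put $\bN=\{0,1,2,\ldots\}$. Let $(J_n,S_n)_{n\in\bN}$ be a Markov renewal chain on a finite set $E$, with $S_0=0$, sojourn times $X_n=S_n-S_{n-1}\ge1$ and kernel
\[
q_{ij}(l)=\bP_i(J_1=j,\ X_1=l).
\]
Put $q^J_{ij}=\sum_l q_{ij}(l)$, and let $\mu_{ii}$ be the $\bP_i$-mean of $S_n$ at the first $n\ge1$ with $J_n=i$. Split $E$ into nonempty sets $U$ and $D$ of up and down states, and fix $o\in U$. The \emph{lifetime} $T$ and the \emph{reliability} $R$ are
\[
\tau=\min\{n\ge0:J_n\in D\},\qquad T=S_\tau,\qquad R(k)=\bP_o(T>k).
\]
Two conditions will be used. The first is the standing assumption of \cite{OHY}.
\begin{description}
\item[(A)] The chain $J$ is irreducible, $(J,S)$ is aperiodic, and $\mu_{ii}<\infty$ for all $i\in E$.
\item[(B)] Every repair leads to $o$, that is, $q^J_{ij}=0$ for $i\in D$ and $j\in U\setminus\{o\}$.
\end{description}

Let $N(M)=\max\{n:S_n\le M\}$, and let $N_i(M)$ count the transitions out of $i$ among the first $N(M)$. Let $\hat q_{ij}(l)$ be the proportion of these which lead to $j$ after a sojourn $l$. The estimator $\hat R$ is the reliability computed from the kernel $\hat q$.

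\begin{Thm}[Ogata--Hern\'andez Ru\'{\i}z--Yano {\cite[Theorems 1.3 and 5.3]{OHY}}]\label{thm:OHY}
Under {\bf (A)}, the sequences $\sqrt M(\hat q-q)$ and $\sqrt M(\hat R-R)$ converge in $\bP_o$-distribution, in the product topology, to centered Gaussian systems $Z^q$ and $Z^R$, and
\[
\bE\,Z^q_{ij}(l)Z^q_{i'j'}(l')=\mu_{ii}1_{\{i=i'\}}\,q_{ij}(l)\bigl(1_{\{j=j',\,l=l'\}}-q_{i'j'}(l')\bigr).
\]
\end{Thm}

We put
\[
v^R(k)=\Var Z^R(k),\qquad w(k)=R(k)(1-R(k)),\qquad
\frac1\kappa=\sum_{i\in D}\sum_{j\in U}\frac{q^J_{ij}}{\mu_{ii}} .
\]
Thus $1/\kappa$ is the long-run number of repairs per unit time, and $\kappa$ is the mean time between failures. Under {\bf (B)} the successive up periods are independent copies of $T$, of which asymptotically $M/\kappa$ are completed by time $M$. By Anscombe's theorem, their empirical survival function has asymptotic variance $\kappa w(k)$. Our main theorem compares $v^R$ with this quantity. We write $\|\cdot\|_p$ for the norm of $\ell^p(\bN)$, with the value $\infty$ allowed.

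\begin{Thm}\label{thm:main}
Assume {\bf (A)} and {\bf (B)}. Then $v^R(k)\le\kappa w(k)$ for every $k$, and
\begin{equation}\label{eq:l2}
\sum_{k\in\bN}v^R(k)\ \ge\ \frac19\sum_{k\in\bN}\kappa w(k).
\end{equation}
Moreover, with an absolute constant $c>0$,
\begin{equation}\label{eq:lp}
\bigl\|\sqrt{v^R}\bigr\|_p\ \ge\ c\,\bigl\|\sqrt{\kappa w}\bigr\|_p\qquad\text{for all }1\le p\le\infty .
\end{equation}
\end{Thm}

The constants depend neither on $E$ nor on the kernel, and no moment beyond {\bf (A)} is needed. Our proof gives $c=10^{-15}$, a value which we have not tried to optimize. Without {\bf (B)} the following remains true.

\begin{Thm}\label{thm:general}
Assume {\bf (A)} only. Then, for every $o\in U$,
\[
\sup_k v^R(k)\ \ge\ c^4\kappa\,\sup_k w(k)^2 .
\]
\end{Thm}

These bounds cannot be avoided by changing the estimator. For $0<\eps<1$, let $\cQ_\eps$ be the set of kernels $q'$ with $|q'_{ij}(l)-q_{ij}(l)|\le\eps q_{ij}(l)$ for all $i,j,l$. Such kernels inherit {\bf (A)} and {\bf (B)} from $q$. A prime marks quantities computed under $q'$.

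\begin{Thm}\label{thm:minimax}
Assume {\bf (A)}, and let $0<\eps<1$ and $1\le p\le\infty$. For any estimators $\tilde R_M$ based on the path up to time $M$,
\begin{equation}\label{eq:minimax}
\cR_p:=\liminf_{M\to\infty}\ \sup_{q'\in\cQ_\eps}M\,\bE'_o\|\tilde R_M-R'\|_p^2\ \ge\ \bE\|Z^R\|_p^2 .
\end{equation}
Hence $\cR_\infty\ge c^4\kappa\sup_kw(k)^2$. If {\bf (B)} also holds, then
\[
\cR_2\ge\frac\kappa9\sum_kw(k)\qquad\text{and}\qquad \cR_p\ge\frac2\pi\,c^2\kappa\,\|\sqrt w\|_p^2 .
\]
\end{Thm}

Inequality \eqref{eq:minimax} is a form of the known efficiency of empirical estimators; see Greenwood--Wefelmeyer \cite{GW}. The new part is the lower bound for its right-hand side. The next theorem shows the limits of Theorems \ref{thm:main} and \ref{thm:general}.

\begin{Thm}\label{thm:examples}
{\rm(i)} The constant $1/9$ in \eqref{eq:l2} cannot be replaced by a number larger than $1/2$.

{\rm(ii)} For each $d\ge1$ there are a kernel satisfying {\bf (A)} and {\bf (B)}, with $d+1$ up states, and a time $k$ such that $R(k)=1/2$ and $v^R(k)\le(4/d)\,\kappa w(k)$.

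{\rm(iii)} Under {\bf (A)} alone, \eqref{eq:l2} and \eqref{eq:lp} fail for every positive absolute constant. The exponent $2$ in Theorem \ref{thm:general} cannot be lowered, even if the constant is changed.
\end{Thm}

Suppose that the up states are traversed in series and that each sojourn takes two equally likely values. Then $1_{\{T>k\}}$ is a linear threshold function of independent signs, and $v^R(k)/\kappa$ is, under {\bf (B)}, its Fourier weight of degree one. The inequality of Gotsman--Linial \cite{GL} gives $v^R(k)\ge\kappa w(k)/2$ when $R(k)=1/2$. By Theorem \ref{thm:examples} (ii), no such inequality holds for Markov chains at a fixed threshold. Theorem \ref{thm:main} recovers one by letting the threshold vary. Its source is a sharp inequality for the characteristic function of $T$ (Theorem \ref{thm:cf}).

Section \ref{sec:rep} expresses $v^R$ through a projection onto additive functionals. Section \ref{sec:cf} treats the characteristic function. We prove \eqref{eq:l2} in Section \ref{sec:l2}, then \eqref{eq:lp} and Theorem \ref{thm:general} in Section \ref{sec:lp}, and Theorem \ref{thm:minimax} in Section \ref{sec:all}. The examples are computed in the Appendix.

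\section{Representation of the asymptotic variance}\label{sec:rep}

From now on {\bf (A)} is in force, and $\bP=\bP_o$. Under each $\bP_i$ the variable $\tau$ has an exponential tail. Since $\bE_iX_1\le\mu_{ii}$, we have $\bE_iT<\infty$. In particular $\sum_kw(k)\le\bE T<\infty$.

Let $g_i=\bE\sum_{n<\tau}1_{\{J_n=i\}}$ and $U_o=\{i\in U:g_i>0\}$. Let $\cE$ be the set of \emph{transitions} $e=(i,j,l)$ with $i\in U_o$ and $q_e:=q_{ij}(l)>0$, and put $g_e=g_iq_e$. In a formula containing $e$, the letters $i,j,l$ denote its components. Elements of $U_o\cup\cE$ are called \emph{sites}. With $e_n=(J_{n-1},J_n,X_n)$, the sequence
\[
(y_0,y_1,\ldots,y_{2\tau-1})=(J_0,e_1,J_1,e_2,\ldots,J_{\tau-1},e_\tau)
\]
is a killed Markov chain on the sites, and $g_y$ is its mean number of visits to $y$. An \emph{additive functional} is a sum $A=\sum_{n<2\tau}a(y_n)$ with $a$ real and bounded.

For $i\in U_o$, let $B_i$ be a random variable with law
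\[
\bP(B_i=t)=\frac1{g_i}\sum_{n\ge0}\bP(n<\tau,\ J_n=i,\ S_n=t).
\]
Let $T_j$ be independent of the $B_i$ and have the law of $T$ under $\bP_j$, so that $T_j=0$ for $j\in D$. For a bounded complex function $h$ on $\bZ$, define
\[
h_i=\bE h(B_i+T_i),\qquad h_e=\bE h(B_i+l+T_j).
\]
The Markov property gives
\begin{equation}\label{eq:palm}
h_i=\sum_{e\text{ from }i}q_eh_e,\qquad \bE[h(T)A]=\sum_yg_y\,a(y)\,h_y .
\end{equation}
Finally, put
\[
Q_i(h)=\sum_{e\text{ from }i}g_e|h_e-h_i|^2,\qquad Q(h)=\sum_{i\in U_o}Q_i(h).
\]
Then $\sqrt Q$ is a seminorm which vanishes on constants.

\begin{Lem}\label{lem:proj}
Let $h$ be real and bounded.

{\rm(i)} $\Cov(h(T),A)^2\le Q(h)\Var A$ for every additive functional $A$.

{\rm(ii)} $Q(h)\le\Var h(T)$.

{\rm(iii)} If $0\le h\le1$ and $K\subset U_o$, then $\sum_{i\in K}Q_i(h)\le\frac14\bP(J\text{ visits }K\text{ before }\tau)$.
\end{Lem}

\begin{proof}
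(i) Put $u(i)=\bE_iA$ on $U_o$ and $u=0$ on $D$, and let $\tilde a(e)=a(i)+a(e)+u(j)-u(i)$. Then $\sum_{e\text{ from }i}q_e\tilde a(e)=0$, and $A-\bE A=\sum_{n=1}^\tau\tilde a(e_n)$ is a sum of martingale differences. Together with \eqref{eq:palm} this gives
\[
\Var A=\sum_eg_e\tilde a(e)^2,\qquad \Cov(h(T),A)=\sum_eg_e\tilde a(e)(h_e-h_i).
\]
Apply the Cauchy--Schwarz inequality.

(ii), (iii) Put $H(j,t)=\bE h(t+T_j)$. Then $\xi_n=H(J_{n\wedge\tau},S_{n\wedge\tau})$ is a bounded martingale with limit $h(T)$. Since $h_e-h_i=\bE[H(j,B_i+l)-H(i,B_i)]$, Jensen's inequality yields
\[
\sum_{i\in K}Q_i(h)\le\bE\sum_{n=1}^\tau1_{\{J_{n-1}\in K\}}(\xi_n-\xi_{n-1})^2
\le\bE\bigl[(h(T)-\xi_\sigma)^2;\ \sigma<\tau\bigr],
\]
where $\sigma=\min\{n\ge0:J_n\in K\}$. The choice $K=U_o$ gives (ii). A variable with values in $[0,1]$ has conditional variance at most $1/4$, which gives (iii).
\end{proof}

For $k\in\bZ$, write $h^k=1_{(k,\infty)}$ and
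\[
\Delta_e(k)=h^k_e-h^k_i,\qquad v(k)=Q(h^k)=\sum_eg_e\Delta_e(k)^2 .
\]
By Lemma \ref{lem:proj} (ii) we have $v(k)\le w(k)$. Both vanish for $k<0$.

\begin{Lem}\label{lem:rep}
The covariance of $Z^R$ is\footnote{This agrees with the matrix in \cite[Theorem 5.3]{OHY}. We do not use the scalar formula printed in \cite[Theorem 5.2]{OHY}, which for $U=\{o\}$ and $q^J_{oo}=0$ gives $-\mu_{oo}(1-R(k))^2$ instead of $\mu_{oo}w(k)$.}
\begin{equation}\label{eq:cov}
\bE\,Z^R(k)Z^R(k')=\sum_e\mu_{ii}\,g_i\,g_e\,\Delta_e(k)\Delta_e(k').
\end{equation}
We always have $v^R(k)\ge\kappa v(k)^2$. Under {\bf (B)} we have $v^R(k)=\kappa v(k)$.
\end{Lem}

\begin{proof}
Consider kernels whose support is contained in that of $q$; these include $\hat q$ for large $M$. Summation over paths expresses $1-R(k)=\bP(T\le k)$ as a polynomial in finitely many of the $q_e$, $e\in\cE$. Applying $q_e\,\partial/\partial q_e$ multiplies the weight of each path by the number of times it uses $e$. By \eqref{eq:palm} the result is $g_e(1-h^k_e)$, so
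\begin{equation}\label{eq:deriv}
\frac{\partial R(k)}{\partial q_e}=g_i(h^k_e-1).
\end{equation}
By the delta method, $Z^R$ has the law of $\bigl(\sum_eg_i(h^k_e-1)Z^q_e\bigr)_k$. The covariance in Theorem \ref{thm:OHY} now gives \eqref{eq:cov}. With $\pi_i=\kappa/\mu_{ii}$, its diagonal reads
\begin{equation}\label{eq:diag}
v^R(k)=\kappa\sum_{i\in U_o}\frac{g_i}{\pi_i}\,Q_i(h^k).
\end{equation}

The measure $(\pi_i)_{i\in E}$ is invariant for $J$ (\cite[Proposition 3.6]{BL}). By the definition of $\kappa$, the numbers $\alpha_j=\sum_{i\in D}\pi_iq^J_{ij}$, $j\in U$, form a probability on $U$. Invariance says that $\pi_j=\alpha_j+\sum_{i\in U}\pi_iq^J_{ij}$ for $j\in U$. Iterating, we find that $\pi_j$ is the mean number of visits to $j$ before $\tau$ when $J_0$ has law $\alpha$. Under {\bf (B)}, $\alpha$ is the point mass at $o$. Then $\pi_i=g_i$ on $U$, and $v^R=\kappa v$.

In general, take $\lambda\ge0$ and put $K=\{i\in U_o:g_i<\lambda\pi_i\}$. Let $u(i)=\bP_i(J_n\notin K\text{ for }1\le n<\tau)$. Decomposing at the last visit to $K$, first under $\bP_o$ and then under the initial law $\alpha$, we get
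\[
\bP(J\text{ visits }K\text{ before }\tau)=\sum_{i\in K}g_iu(i)\le\lambda\sum_{i\in K}\pi_iu(i)\le\lambda .
\]
So \eqref{eq:diag} and Lemma \ref{lem:proj} (iii) give $v^R(k)\ge\kappa\lambda(v(k)-\lambda/4)$. Choose $\lambda=2v(k)$.
\end{proof}

\section{An inequality for the characteristic function}\label{sec:cf}

\begin{Thm}\label{thm:cf}
Assume {\bf (A)}. Let $|z|=1$, $h(t)=z^t$ and $\rho=|\bE z^T|$. Then
\begin{equation}\label{eq:cf}
Q(h)\ \ge\ \tfrac13\rho^2(1-\rho)(3-\rho).
\end{equation}
For $z=-1$ and each $\rho\in(0,1)$, the right-hand side is the infimum of $Q(h)$ over all finite systems satisfying {\bf (A)}, {\bf (B)} and $|\bE z^T|=\rho$.
\end{Thm}

The last assertion is verified in the Appendix. The inequality is proved with a special function, in the spirit of Burkholder's method for martingales \cite{Bu84}. We split $Q(h)$ into two parts, and apply convexity forward in time to one and backward in time to the other.

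\begin{proof}[Proof of \eqref{eq:cf}]
For $s,r\ge0$, put
\[
W(s,r)=\tfrac23sr^3-\tfrac16r^4+\tfrac16(r-s)_+^4 .
\]
Expanding $(r-s)^4$ shows that
\begin{equation}\label{eq:W}
W(s,r)+W(r,s)=s^2r^2 .
\end{equation}
The derivative $\partial_sW=\frac23\bigl(r^3-(r-s)_+^3\bigr)$ is nonnegative and nondecreasing in $s$. Hence $\zeta\mapsto W(|\zeta|,r)$ is convex on $\mathbb C$.

Put $a_i=\bE z^{B_i}$ and $b_j=\bE z^{T_j}$, so that $h_i=a_ib_i$ and $h_e=a_iz^lb_j$. Note that $|b_o|=\rho$, and that $b_j=1$ for $j\in D$. By \eqref{eq:palm},
\begin{equation}\label{eq:Qab}
Q(h)=\sum_eg_e|a_i|^2|b_j|^2-\sum_{i\in U_o}g_i|a_i|^2|b_i|^2 .
\end{equation}
Conditioning on the first or on the last transition gives
\begin{align}
b_i&=\sum_{e\text{ from }i}q_ez^lb_j &&(i\in U_o),\label{eq:first}\\
g_ja_j&=1_{\{j=o\}}+\sum_{e\text{ into }j}g_ea_iz^l &&(j\in U_o),\label{eq:last}\\
b_o&=\sum_{e\text{ into }D}g_ea_iz^l .\label{eq:exit}
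\end{align}
The case $z=1$ shows that the weights on the right add up to $1$, $g_j$ and $1$, respectively. Jensen's inequality applied to \eqref{eq:first} therefore gives
\begin{equation}\label{eq:J1}
\sum_eg_eW(|b_j|,|a_i|)\ge\sum_{i\in U_o}g_iW(|b_i|,|a_i|).
\end{equation}
Applied to \eqref{eq:last} and \eqref{eq:exit}, it gives
\begin{align*}
1_{\{j=o\}}W(1,\rho)+\sum_{e\text{ into }j}g_eW(|a_i|,|b_j|)&\ge g_jW(|a_j|,|b_j|)\qquad(j\in U_o),\\
\sum_{e\text{ into }D}g_eW(|a_i|,1)&\ge W(\rho,1).
\end{align*}
Every transition ends in $U_o\cup D$. Adding all these inequalities to \eqref{eq:J1}, and using \eqref{eq:W} and \eqref{eq:Qab}, we obtain
\[
Q(h)\ge W(\rho,1)-W(1,\rho)=\rho^2-2W(1,\rho)=\rho^2-\tfrac43\rho^3+\tfrac13\rho^4 .
\]
This is \eqref{eq:cf}.
\end{proof}

\section{Estimation of the reliability in the $\ell^2$ norm}\label{sec:l2}

Write $\chi_\theta(t)=\exp(\sqrt{-1}\,\theta t)$ and $\Phi(\theta)=|\bE\chi_\theta(T)|^2$. Since $3-\rho\ge1+\rho$, Theorem \ref{thm:cf} implies
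\begin{equation}\label{eq:cfweak}
Q(\chi_\theta)\ge\tfrac13\bigl(\Phi(\theta)-\Phi(\theta)^2\bigr).
\end{equation}
Let $\Lambda$ be the measure $d\theta/(2\pi\theta^2)$ on $\bR$. We recall that, for $t\in\bR$ and $n>0$,
\begin{equation}\label{eq:fejer}
\int(1-\cos t\theta)\,d\Lambda=\frac{|t|}2,\qquad
\int(2-2\cos n\theta)\cos t\theta\,d\Lambda=n-(|t|\wedge n).
\end{equation}

\begin{Lem}\label{lem:parseval}
For every integer $n\ge1$,
\[
\sum_kv(k)=\int Q(\chi_\theta)\,d\Lambda,\qquad
\sum_{k\in\bZ}Q(1_{(k,k+n]})=\int Q(\chi_\theta)(2-2\cos n\theta)\,d\Lambda .
\]
\end{Lem}

\begin{proof}
Each $\Delta_e$ lies in $\ell^2(\bZ)$, because $g_e\Delta_e(k)^2\le w(k)$. Also
\[
\Delta_e(k-1)-\Delta_e(k)=\bP(B_i+l+T_j=k)-\bP(B_i+T_i=k).
\]
With $z=\chi_\theta(1)$, the Fourier series of $\Delta_e$ therefore satisfies
\[
(z-1)\sum_k\Delta_e(k)z^k=(\chi_\theta)_e-(\chi_\theta)_i\qquad\text{for almost every }\theta.
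\]
Parseval's identity gives $\sum_kv(k)=\frac1{2\pi}\int_{-\pi}^{\pi}Q(\chi_\theta)|z-1|^{-2}d\theta$. The first formula follows from periodicity and $|z-1|^{-2}=\sum_{r\in\bZ}(\theta+2\pi r)^{-2}$. For the second, replace $\Delta_e(k)$ by $\Delta_e(k)-\Delta_e(k+n)$, which multiplies the Fourier series by $1-z^{-n}$.
\end{proof}

The bound \eqref{eq:cfweak} is poor where $\Phi$ is small. The next lemma shows that such frequencies cannot dominate.

\begin{Lem}\label{lem:double}
Let $Y_1,\ldots,Y_4$ be independent copies of an integrable real variable $Y$, and put $F(\theta)=|\bE\chi_\theta(Y)|^2$. Then
\[
\int(F-F^2)\,d\Lambda\ge\frac13\int(1-F)\,d\Lambda .
\]
Equivalently, $\bE|Y_1-Y_2+Y_3-Y_4|\ge\frac43\bE|Y_1-Y_2|$.
\end{Lem}

\begin{proof}
By \eqref{eq:fejer} the two statements are equivalent, and $I:=\int(1-F)\,d\Lambda$ is finite. We claim that
\begin{equation}\label{eq:doubling}
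1-F(2\theta)\le(1-F(\theta))(1+3F(\theta)).
\end{equation}
If $F(\theta)\le1/2$, the right-hand side is at least $1$. Otherwise, choose $\omega$ with $\bE\cos(\theta Y-\omega)=\sqrt{F(\theta)}$. Then
\[
\sqrt{F(2\theta)}\ge\bE\cos2(\theta Y-\omega)=2\,\bE\cos^2(\theta Y-\omega)-1\ge2F(\theta)-1>0 .
\]
Thus $1-F(2\theta)\le4F(\theta)(1-F(\theta))$, and \eqref{eq:doubling} follows since $4F\le1+3F$. Integrating \eqref{eq:doubling} against $\Lambda$ gives $2I\le I+3\int(F-F^2)\,d\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, except \eqref{eq:lp}]
Lemma \ref{lem:rep} gives $v^R=\kappa v\le\kappa w$. Let $T'$ be an independent copy of $T$. By Lemma \ref{lem:parseval}, \eqref{eq:cfweak} and Lemma \ref{lem:double},
\[
\sum_kv(k)\ge\frac13\int(\Phi-\Phi^2)\,d\Lambda\ge\frac19\int(1-\Phi)\,d\Lambda=\frac{\bE|T-T'|}{18}.
\]
Since $\bE|T-T'|=2\sum_k\bP(T'\le k<T)=2\sum_kw(k)$, this proves \eqref{eq:l2}.
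\end{proof}

\section{Estimation of the reliability in the $\ell^p$ norms}\label{sec:lp}

The sums in \eqref{eq:l2} may come mostly from a long tail of $T$, so \eqref{eq:l2} does not imply \eqref{eq:lp}. We treat the tails and the center of the law of $T$ separately. Condition {\bf (B)} is not used until the end of the section.

Let $m$ be an integer median of $T$. For real $x\ge0$ and $N\in\bN$, put
\begin{gather*}
G(x)=\bP(|T-m|>x),\qquad \beta(x)=\sqrt{v(m+\lfloor x\rfloor)}+\sqrt{v(m-\lfloor x\rfloor-1)},\\
\Sigma(N)=\int_0^N\beta(x)\,dx=\sum_{k=m-N}^{m+N-1}\sqrt{v(k)} .
\end{gather*}

\begin{Lem}\label{lem:hit}
Let $h$ be real and bounded, and let $\eta>\bE h(T)$. Then
\[
\bP(h_{y_n}>\eta\text{ for some }n<2\tau)\le\frac{2Q(h)}{(\eta-\bE h(T))^2}.
\]
\end{Lem}

\begin{proof}
Let $\mathcal B=\{y:h_y>\eta\}$. For $y\in\mathcal B$, let $a(y)$ be the probability that the chain of sites started at $y$ never returns to $\mathcal B$. Put $a=0$ outside $\mathcal B$, and let $A$ be the corresponding additive functional. Decompose at the last visit to $\mathcal B$. This shows that, given $y_0,\ldots,y_n$, the mean of $\sum_{n\le n'<2\tau}a(y_{n'})$ is the probability of a visit to $\mathcal B$ at step $n$ or later. In particular it is at most $1$, and $\bE A$ is the probability to be bounded. Since
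\[
A^2\le2\sum_{n<2\tau}a(y_n)\sum_{n\le n'<2\tau}a(y_{n'}),
\]
we get $\bE A^2\le2\bE A$. On the other hand, \eqref{eq:palm} gives $\Cov(h(T),A)\ge(\eta-\bE h(T))\bE A$. Now apply Lemma \ref{lem:proj} (i).
\end{proof}

The tails are controlled by a good-$\lambda$ inequality. Its stopping argument is modelled on those of Burkholder \cite{Bu73} and Hoffmann-J{\o}rgensen \cite{HJ}.

\begin{Lem}\label{lem:goodlambda}
If $x\ge0$ and $G(x)\le1/400$, then $\sqrt{G(7x)}\le600\,\beta(x)+\frac1{14}\sqrt{G(x)}$.
\end{Lem}

\begin{proof}
Put $\eta=1/200$ and $h(t)=1_{\{|t-m|>x\}}$. Since $h=h^{m+\lfloor x\rfloor}+1-h^{m-\lfloor x\rfloor-1}$, we have $Q(h)\le\beta(x)^2$. Call a site $y$ \emph{good} if $h_y\le\eta$. By Lemma \ref{lem:hit}, all the visited sites are good except on an event of probability at most $2\cdot400^2\beta(x)^2\le600^2\beta(x)^2$.

Let $C$ be the set of states $j$ for which there is a number $c_j$ with
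\[
\bP(|T_j-c_j|>x)\le\eta,
\]
and fix such numbers. We may take $c_o=m$, and $c_j=0$ for $j\in D$. Conditioning on $B_i$ shows that every good state $i$ belongs to $C$.

Suppose that $e=(i,j,l)$ and $i$ are good and that $j\in C$. Conditioning on $B_i$ again, we find a number $b$ with
\[
\bP(|b+T_i-m|>x)+\bP(|b+l+T_j-m|>x)\le2\eta .
\]
As $3\eta<1$, the events $\{|b+T_i-m|\le x\}$ and $\{|T_i-c_i|\le x\}$ intersect. Hence $|b+c_i-m|\le2x$. In the same way $|b+l+c_j-m|\le2x$, and so
\begin{equation}\label{eq:jump}
|l+c_j-c_i|\le4x .
\end{equation}

For $n\le\tau$ with $J_n\in C$, put $Y_n=S_n+c_{J_n}-m$. Then $Y_0=0$ and $Y_\tau=T-m$. Let $\sigma$ be the first such $n$ with $|Y_n|>2x$, and let $\sigma=\infty$ if there is none. Consider the event
\[
\Omega_1=\{\sigma<\infty,\ |T-m-Y_\sigma|>x\}.
\]
Since $T-m-Y_\sigma=T-S_\sigma-c_{J_\sigma}$, the strong Markov property gives $\bP(\Omega_1)\le\eta\,\bP(\sigma<\infty)$. On $\{\sigma<\infty\}\setminus\Omega_1$ we have $|T-m|>x$, whence $(1-\eta)\bP(\sigma<\infty)\le G(x)$. Therefore $\bP(\Omega_1)\le G(x)/199$.

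If all the visited sites are good, then $Y_n$ is defined for every $n\le\tau$, and by \eqref{eq:jump} it moves by at most $4x$ at each step. If also $|T-m|>7x$, then $\sigma\le\tau$ and $|Y_\sigma|\le6x$, so $\Omega_1$ occurs. Thus $G(7x)\le600^2\beta(x)^2+G(x)/199$, and we take square roots.
\end{proof}

The center is controlled by a localized form of \eqref{eq:l2}.

\begin{Lem}\label{lem:local}
For every integer $N\ge1$,
\[
\int_0^NG(x)\,dx\le72\,\Sigma(N)+216\,NG(N).
\]
\end{Lem}

\begin{proof}
Put $n=4N$ and $f_k=1_{(k,k+n]}$. Let $\bar t$ be the point of $[m-N,m+N]$ nearest to $t$, and put $\bar f_k(t)=f_k(\bar t)$. The function $t\mapsto1_{\{\bar t>k\}}$ equals $h^k$ if $m-N\le k<m+N$, and is constant otherwise. Since $v\le\sqrt v$, it follows that $\sum_kQ(\bar f_k)\le4\Sigma(N)$. By Lemma \ref{lem:proj} (ii),
\[
\sum_kQ(f_k-\bar f_k)\le\bE\sum_k\bigl(f_k(T)-f_k(\bar T)\bigr)^2\le2nG(N).
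\]
Consequently
\begin{equation}\label{eq:upper}
\sum_kQ(f_k)\le8\Sigma(N)+4nG(N).
\end{equation}

Let $Y_1,\ldots,Y_4$ be independent copies of $T$. By Lemma \ref{lem:parseval}, \eqref{eq:cfweak} and \eqref{eq:fejer},
\[
3\sum_kQ(f_k)\ge\bE\bigl[|Y_1-Y_2+Y_3-Y_4|\wedge n\bigr]-\bE\bigl[|Y_1-Y_2|\wedge n\bigr].
\]
Replacing each $Y_r$ by $\bar Y_r$ changes the right-hand side by at most $6nG(N)$. After the replacement the truncation at $n$ has no effect, and Lemma \ref{lem:double} gives
\[
3\sum_kQ(f_k)\ge\tfrac13\bE|\bar Y_1-\bar Y_2|-6nG(N).
\]
As $m$ is a median of $\bar T$, we have $\bE|\bar Y_1-\bar Y_2|\ge\bE|\bar T-m|=\int_0^NG(x)\,dx$. Comparison with \eqref{eq:upper} finishes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lp} and of Theorem \ref{thm:general}]
For a nonnegative sequence $u$ tending to zero, let $\|u\|_{[n]}$ be the sum of its $n$ largest terms. This sum is nondecreasing in $n$, while $\|u\|_{[n]}/n$ is nonincreasing. We shall prove that
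\begin{equation}\label{eq:major}
\|\sqrt w\|_{[n]}\le10^{15}\,\|\sqrt v\|_{[n]}\qquad\text{for all }n\ge1 .
\end{equation}

Let $x_0$ be the smallest $x\ge0$ with $G(x)\le1/400$; it is an integer. For an integer $N\ge7x_0$, Lemma \ref{lem:goodlambda} gives
\[
\int_0^N\sqrt G\le7x_0+7\int_{x_0}^{N/7}\sqrt{G(7x)}\,dx\le7x_0+4200\,\Sigma(N)+\frac12\int_0^N\sqrt G .
\]
For $N<7x_0$ we simply use $G\le1$. In both cases,
\begin{equation}\label{eq:tails}
\int_0^N\sqrt G\le14\,(N\wedge x_0)+8400\,\Sigma(N).
\end{equation}

Next we show that $x_0\le10^5\,\Sigma(N)$ for $N=10^8x_0$. Suppose not; then $x_0\ge1$. As $G$ is nonincreasing, \eqref{eq:tails} gives $N\sqrt{G(N)}\le15x_0$, so $NG(N)\le225\cdot10^{-8}x_0$. Since $G>1/400$ on $[0,x_0)$, Lemma \ref{lem:local} yields
\[
\frac{x_0}{400}\le\bigl(72\cdot10^{-5}+216\cdot225\cdot10^{-8}\bigr)x_0<\frac{x_0}{800},
\]
a contradiction.

We have $\Sigma(N)\le\|\sqrt v\|_{[2N]}$ for all $N\ge1$. If $x_0\ge1$, the preceding step therefore gives $x_0\le2\cdot10^{13}\|\sqrt v\|_{[x_0]}$. By the two monotonicity properties,
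\[
n\wedge x_0\le2\cdot10^{13}\,\|\sqrt v\|_{[n]}\qquad\text{for all }n\ge1,
\]
and this is trivial if $x_0=0$. For $l\in\bN$, both $w(m+l)$ and $w(m-l-1)$ are at most $G(l)$. Hence, by \eqref{eq:tails},
\[
\|\sqrt w\|_{[n]}\le2\int_0^n\sqrt G\le\bigl(56\cdot10^{13}+33600\bigr)\|\sqrt v\|_{[n]},
\]
which proves \eqref{eq:major}.

Let $(s_n)$ and $(r_n)$ be the decreasing rearrangements of $\sqrt w$ and $10^{15}\sqrt v$. For $1\le p<\infty$, summation by parts and \eqref{eq:major} give $\sum_{n\le N}s_n^p\le\sum_{n\le N}s_n^{p-1}r_n$ for every $N$. By H\"older's inequality,
\[
\|\sqrt v\|_p\ge c\,\|\sqrt w\|_p,\qquad c=10^{-15}.
\]
For $p=\infty$ this is \eqref{eq:major} with $n=1$. Under {\bf (B)} we have $v^R=\kappa v$, and \eqref{eq:lp} follows. In general we have $v^R\ge\kappa v^2$, and the case $p=\infty$ gives Theorem \ref{thm:general}.
\end{proof}

\section{Estimation by arbitrary estimators}\label{sec:all}

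We use the local asymptotic minimax theorem in the following form (\cite[Theorem 3.11.5]{VW}). Let $\mathcal H$ be a real inner product space, and let $P_{M,a}$, $a\in\mathcal H$, be laws with
\[
\log\frac{dP_{M,a}}{dP_{M,0}}=\Gamma_M(a)-\frac12\langle a,a\rangle .
\]
Suppose that, under $P_{M,0}$, the finite-dimensional laws of $\Gamma_M$ converge to those of a centered Gaussian system with covariance $\langle a,a'\rangle$. Let $\vartheta_M(a)\in\bR^n$ be parameters such that $\sqrt M(\vartheta_M(a)-\vartheta_M(0))\to(\langle a,d_k\rangle)_k$, where the $d_k$ lie in the completion of $\mathcal H$. Then, for any estimators $\tilde\vartheta_M$ and any norm on $\bR^n$,
\[
\sup_{I\subset\mathcal H\text{ finite}}\ \liminf_{M\to\infty}\ \max_{a\in I}\ M\,\bE_{M,a}\|\tilde\vartheta_M-\vartheta_M(a)\|^2\ge\bE\|Z\|^2,
\]
where $Z$ is centered Gaussian with covariances $\langle d_k,d_{k'}\rangle$.

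\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $\mathcal H$ consist of the finitely supported functions $a$ on $\cE$ with $\sum_{e\text{ from }i}q_ea(e)=0$ for all $i\in U_o$. Extend them by zero outside $\cE$, and put
\[
\langle a,a'\rangle=\sum_e\frac{q_e\,a(e)a'(e)}{\mu_{ii}} .
\]
For large $M$, the kernel $q^{M,a}_e=q_e(1+a(e)/\sqrt M)$ belongs to $\cQ_\eps$. We let the estimator see $(J_n,S_n)_{n\le N(M)+1}$, which determines the path up to time $M$. As $N(M)+1$ is a stopping time bounded by $M+1$, the log-likelihood ratio is
\begin{align*}
\sum_{n=1}^{N(M)+1}\log\Bigl(1+\frac{a(e_n)}{\sqrt M}\Bigr)
={}&\sum_e\frac{N_i(M)}M\,a(e)\sqrt M(\hat q_e-q_e)\\
&-\frac12\sum_e\frac{N_i(M)}M\,\hat q_e\,a(e)^2+O(M^{-1/2}).
\end{align*}
We have $N_i(M)/M\to1/\mu_{ii}$ almost surely. By Theorem \ref{thm:OHY}, this expansion has the required form.

By \eqref{eq:deriv}, the reliability $R^{M,a}$ of the kernel $q^{M,a}$ satisfies
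\[
\sqrt M\bigl(R^{M,a}(k)-R(k)\bigr)\to\sum_eg_e\,a(e)\Delta_e(k)=\langle a,d_k\rangle,\qquad d_k(e)=\mu_{ii}g_i\Delta_e(k).
\]
The function $d_k$ is bounded and is centered at each state, so it lies in the completion of $\mathcal H$. Moreover, $\langle d_k,d_{k'}\rangle$ is the covariance \eqref{eq:cov}. Apply the quoted theorem to $(R(k))_{k<n}$ with the $\ell^p$ norm, and let $n\to\infty$. This gives \eqref{eq:minimax}.

Finally, we have $\bE\|Z^R\|_2^2=\sum_kv^R(k)$ and $\bE\|Z^R\|_\infty^2\ge\sup_kv^R(k)$. By Jensen's inequality,
\[
\bE\|Z^R\|_p^2\ge\bigl\|(\bE|Z^R(k)|)_k\bigr\|_p^2=\frac2\pi\bigl\|\sqrt{v^R}\bigr\|_p^2 .
\]
The remaining assertions now follow from Theorems \ref{thm:main} and \ref{thm:general}.
\end{proof}

\stepcounter{section}
\section*{Appendix: Computation of the examples}

In each example $D=\{\partial\}$. The sojourn at $\partial$ is $1$ or $2$ with equal probabilities, independently of the next state. Each chain is irreducible and has bounded sojourns, and the sojourn at $\partial$ makes it aperiodic. So {\bf (A)} holds. In the first three examples $\partial$ leads to $o$, so that {\bf (B)} holds as well.

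\subsection{Sharpness in Theorem \ref{thm:cf}}

Fix $\rho\in(0,1)$ and $d\ge2$. Put $L=d(1-\rho)/\rho$ and $\delta=1/(L+1)$. Let $U=\{0,\ldots,d\}$, $o=0$ and
\begin{gather*}
q_{0\partial}(2)=\delta,\qquad q_{01}(2)=1-\delta,\qquad q_{d,d-1}(1)=q_{d,d-1}(2)=\tfrac12,\\
q_{i,i-1}(2)=q_{i,i+1}(2)=\tfrac12\qquad(0<i<d).
\end{gather*}
The linear systems \eqref{eq:first} and \eqref{eq:last} have unique solutions, since $(q^J_{ij})_{i,j\in U}$ has spectral radius less than one. For $z=1$ they give $g_0=L+1$, $g_d=L$, and $g_i=2L$ for $0<i<d$. For $z=-1$ they give
\[
b_i=\rho(1-i/d)\quad(0\le i\le d),\qquad a_i=b_i\quad(i<d),\qquad a_d=\rho/d .
\]
In particular $\bE(-1)^T=\rho$. For $h(t)=(-1)^t$ we obtain
\[
Q(h)=(1-\delta)\rho^2(1-b_1)^2+2L\frac{\rho^2}{d^2}\sum_{i=1}^{d-1}b_i^2+L\frac{\rho^4}{d^4}.
\]
As $d\to\infty$, this tends to $\rho^2(1-\rho)^2+\frac23\rho^3(1-\rho)=\frac13\rho^2(1-\rho)(3-\rho)$.

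\subsection{Proof of Theorem \ref{thm:examples} (i)}

Let $U=\{o\}$, $q_{oo}(1)=r$ and $q_{o\partial}(1)=1-r$, where $0<r<1$. Then $R(k)=r^k$, $\hat R(k)=\hat q_{oo}(1)^k$ and $\kappa=\mu_{oo}g_o=\mu_{oo}/(1-r)$. The delta method gives $v^R(k)=\kappa(1-r)^2k^2r^{2k-1}$. Hence
\[
\sum_kv^R(k)=\kappa\,\frac{(1-r)^2r(1+r^2)}{(1-r^2)^3},\qquad \sum_k\kappa w(k)=\frac{\kappa r}{1-r^2}.
\]
The ratio of these sums is $(1+r^2)/(1+r)^2$, which tends to $1/2$ as $r\uparrow1$. The best constant in \eqref{eq:l2} thus lies in $[1/9,1/2]$. We have not determined it.

\subsection{Proof of Theorem \ref{thm:examples} (ii)}

Let $U=\{o,1,\ldots,d\}$ and $k=2^{d+1}$. From $o$ the chain moves to $i\in\{1,\ldots,d\}$ with probability $p_i=(2(d-i)+1)/d^2$, after the sojourn $k-\sum_{r=1}^i2^r\ge2$. From $i$ it moves to $i-1$, where $0$ stands for $\partial$, after the sojourn $2^i+\eps_i2^{i-1}$. Here the $\eps_i$ are independent fair signs. Then
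\[
T-k=\sum_{i=1}^{J_1}\eps_i2^{i-1},
\]
so $T>k$ if and only if $\eps_{J_1}=1$. Thus $R(k)=1/2$.

No site is visited twice, so $h^k_y$ is the conditional probability of $T>k$ given a visit to $y$. It equals $1/2$ for every transition from $o$. For the two transitions from $i$ it equals $\frac12\pm p_i/(2g_i)$, where $g_i=\sum_{r\ge i}p_r=(d-i+1)^2/d^2$. Since $p_i^2/g_i\le4/d^2$,
\[
\frac{v^R(k)}\kappa=v(k)=\frac14\sum_{i=1}^d\frac{p_i^2}{g_i}\le\frac1d=\frac4d\,w(k).
\]
We do not know whether a gain of larger order than $d$ is possible at a time with $R(k)=1/2$.

\subsection{Proof of Theorem \ref{thm:examples} (iii)}

Here the repairs imitate multilevel splitting for rare events; see \cite{GHSZ} and compare \cite{CW}. Let $U=\{0,\ldots,d\}$, $o=0$ and
\[
q_{i,i+1}(1)=q_{i\partial}(d-i)=\tfrac12\quad(0\le i<d),\qquad q_{d\partial}(1)=1 .
\]
Let $\partial$ lead to a uniformly chosen state of $U$, so that $\pi_i\ge\alpha_i=1/(d+1)$ on $U$. Under $\bP_o$, the lifetime is $d+1$ with probability $2^{-d}$, and is $d$ otherwise. So $w(d)\ge2^{-d-1}$, while $w(k)$, $v(k)$ and hence $v^R(k)$ vanish for $k\ne d$.

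For $i<d$ we have $g_i=2^{-i}$, and $|\Delta_e(d)|=2^{-(d-i)}$ for both transitions from $i$. Thus $g_iQ_i(h^d)=4^{-d}$. Also $Q_d(h^d)=0$. By \eqref{eq:diag},
\[
v^R(d)\le\kappa\,d(d+1)\,4^{-d}.
\]
For every $0<s<2$, it follows that $v^R(d)/(\kappa w(d)^s)\to0$ as $d\to\infty$. This proves the assertion about the exponent. The case $s=1$ shows that \eqref{eq:l2} and \eqref{eq:lp} fail without {\bf (B)}.

\end{document}
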